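# The Optimality of Sign Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign gradient descent is the $\ell_\infty$ member of the family of steepest descent methods. Balles, Pedregosa and Le Roux proved that, in any norm, normalized steepest descent reaches an $\varepsilon$-stationary point within $18\Delta\max(L_0/\varepsilon^2,L_1^2/L_0)$ iterations if the initial gap is $\Delta$ and $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|_*$. Later work improved this bound and, in the Euclidean case, matched it from below up to a constant factor. In this work, we weaken the assumption and determine the leading constant. We show that an *upper* bound on the curvature is enough, although it does not limit the local growth of the gradient, and that $\lceil\Delta(2L_0/\varepsilon^2+4L_1/\varepsilon)\rceil$ gradients then suffice. We then prove that every randomized method needs $\Delta(2L_0/\varepsilon^2+L_1/\varepsilon)$ queries on this class, in every normed space of large dimension. For $L_1=0$ the complexity is thus exactly $\lceil2L_0\Delta/\varepsilon^2\rceil$. Sign gradient descent attains it in the maximum norm, and separable smoothness does not lower it. Under the original two-sided assumption, we reduce the coefficient $4$ to $5/2$ and show that $2$ is the best leading constant valid for all norms.

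## 1 Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ be twice differentiable with $f(x_0)-\inf f\le\Delta$, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. We want to find an *$\varepsilon$-stationary* point, meaning one with $\|\nabla f(x)\|_*\le\varepsilon$. Writing $f_t=f(x_t)$ and $\nabla f_t=\nabla f(x_t)$, steepest descent iterates

$$x_{t+1}=x_t-\alpha_ts_t,\qquad s_t\in\arg\max_{\|s\|\le1}\langle\nabla f_t,s\rangle. \tag{1}$$

The maximum norm gives sign gradient descent (signGD), $s_t=\operatorname{sign}(\nabla f_t)$. The Euclidean norm gives normalized gradient descent, and the $\ell_1$-norm gives greedy coordinate descent.

**Analysis of Steepest Descent.** Bernstein et al. (2018) analyzed sign-based methods with one smoothness constant $l_i>0$ per coordinate. Balles et al. (2020) state this condition as

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\sum_il_i(y_i-x_i)^2 \tag{2}$$

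and call it *separable smoothness*. They show that $\ell_\infty$-smoothness with constant $\sum_il_i$ can take its place in the analysis. Extending Zhang et al. (2020) to arbitrary norms, they also call $f$ *$(L_0,L_1)$-smooth* if

$$\max_{\|v\|\le1}\|\nabla^2f(x)v\|_*\le L_0+L_1\|\nabla f(x)\|_*\quad\text{for all }x. \tag{3}$$

Their Theorem 2 states that, under Eq. (3), a version of Eq. (1) needs at most $18\Delta\max(L_0/\varepsilon^2,L_1^2/L_0)$ iterations.

The order has since been improved to $\Delta(L_0/\varepsilon^2+L_1/\varepsilon)$; see Koloskova et al. (2023) for the Euclidean norm and Pethick et al. (2025) for general norms. The best constants we know under Eq. (3) are those of Vankov et al. (2025), who obtain $\Delta(2L_0/\varepsilon^2+3L_1/\varepsilon)$ in the Euclidean case.

Existing lower bounds are of two kinds. Those of Carmon et al. (2020), Arjevani et al. (2023) and Liang & Luo (2026) cover all randomized methods, but are Euclidean and lose large constant factors. Others concern a particular method, such as the exact rates of gradient descent (Abbaszadehpeivasti et al., 2022; Rotaru et al., 2024) or the order-tight rates of signSGD (Tao et al., 2026).

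**Contributions.** We first show that, in any norm, the lower curvature bound contained in Eq. (3) can be dropped. The usual proof then fails, since it controls the gradient along the step with Grönwall's inequality. We instead join consecutive iterates by a curve whose bending cancels the gradient-dependent part of the curvature.

We then prove a lower bound against all randomized methods that matches the leading constant. It holds for every norm in large dimension and, for the maximum norm, even under Eq. (2). Table 1 summarizes the results.

| Result | Type | Norm | Hessian bound | $c_0$ | $c_1$ |
|---|---|---|---|---|---|
| Vankov et al. (2025) | upper | $\ell_2$ | two-sided | $2$ | $3$ |
| Pethick et al. (2025) | upper | any | two-sided | $O(1)$ | $O(1)$ |
| Liang & Luo (2026) | lower | $\ell_2$ | two-sided | $\Omega(1)$ | $\Omega(1)$ |
| **Theorem 1** | upper | any | one-sided | $2$ | $4$ |
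| **Proposition 1** | upper | any | two-sided | $2$ | $5/2$ |
| **Proposition 2** | upper | $\ell_2$ | one-sided | $2$ | $e/(e-1)$ |
| **Theorem 2(a, b)** | lower | any | one-sided | $2$ | $1$ |
| **Theorem 2(c)** | lower | $\ell_1$ | two-sided | $2$ | $1$ |

*Table 1: Query bounds of the form $\Delta(c_0L_0/\varepsilon^2+c_1L_1/\varepsilon)$, before rounding. Pethick et al. and Liang & Luo use a finite-difference form of Eq. (3), which is equivalent only up to constants.*

## 2 Smoothness and Upper Smoothness

Throughout, $L_0>0$, $L_1\ge0$ and $\Lambda(g):=L_0+L_1g$.

**Definition 1.** A twice-differentiable $f$ is *upper $(L_0,L_1)$-smooth* w.r.t. $\|\cdot\|$ if

$$\langle v,\nabla^2f(x)v\rangle\le\Lambda(\|\nabla f(x)\|_*)\,\|v\|^2\quad\text{for all }x,v. \tag{4}$$

Eq. (3) implies Eq. (4) with the same constants. Separable smoothness gives $\nabla^2f\preceq\operatorname{diag}(l_i)$, and hence Eq. (4) for the maximum norm with $(L_0,L_1)=(\sum_il_i,0)$. Upper smoothness therefore covers both assumptions.

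It can hold with arbitrarily smaller constants than Eq. (3). Consider $f(x)=x^2/2-\log\cosh(\beta x)$, which is, up to an additive constant, the negative log-density of a mixture of two Gaussians. We have $f''\le1$ for every $\beta$, whereas Eq. (3) at $x=0$ forces $L_0\ge\beta^2-1$. Moreover, $|f'|$ grows from $0$ to order $\beta$ within distance $1/\beta$. No Grönwall-type estimate can thus follow from Eq. (4).

*Side note.* If a Hessian $H$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $v^{(i)}$, then $\max_{\|v\|_\infty\le1}\langle v,Hv\rangle\le\sum_{\lambda_i>0}\lambda_i\|v^{(i)}\|_1^2$. Compared with Proposition 5 of Balles et al. (2020), the negative eigenvalues no longer appear.

## 3 Convergence of Steepest Descent

We now establish a descent lemma under upper smoothness and derive the convergence theorem from it. We then sharpen the coefficient of $L_1$ in two special cases. Proofs are collected in Appendix B.

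### 3.1 Descent Along Bent Paths

**Lemma 1.** *Let $f$ be upper $(L_0,L_1)$-smooth. If $\rho>0$ and $\|y-x\|\le\rho-L_1\rho^2/2$, then*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\Lambda(\|\nabla f(x)\|_*)\,\rho^2 .$$

The idea is as follows. Along a curve $\gamma$,

$$(f\circ\gamma)''=\langle\gamma',\nabla^2f(\gamma)\gamma'\rangle+\langle\nabla f(\gamma),\gamma''\rangle. \tag{5}$$

Suppose $\gamma$ has speed at most $\rho$ and accelerates at rate $L_1\rho^2$ in the steepest descent direction. Then the second term cancels the $L_1$-part of the first, however large the gradient becomes. A fixed-point argument produces such a curve from $x$ to $y$, up to an arbitrarily small error in the cancellation.

**Theorem 1.** *Let $f$ be upper $(L_0,L_1)$-smooth w.r.t. any norm, and let $G_t=\|\nabla f_t\|_*$. Steepest descent (Eq. 1) with*

$$\alpha_t=\rho_t-\frac{L_1\rho_t^2}{2},\qquad\rho_t=\frac{G_t}{L_0+2L_1G_t}$$

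*satisfies $f_{t+1}\le f_t-G_t^2/(2L_0+4L_1G_t)$. For every $\varepsilon>0$, one of its first*

$$\left\lceil\Delta\left(\frac{2L_0}{\varepsilon^2}+\frac{4L_1}{\varepsilon}\right)\right\rceil$$

*iterates is $\varepsilon$-stationary.*

Since $L_1/\varepsilon$ is the geometric mean of $L_0/\varepsilon^2$ and $L_1^2/L_0$, the quantity being rounded is at most one third of the bound of Balles et al. (2020). It also stays finite as $L_0\to0$.

### 3.2 Two Refinements

Under the two-sided assumption, the curvature along a step can be bounded from both endpoints. The resulting terms telescope if the step size is constant. For the maximum norm, this is plain signGD without any scaling by the gradient norm.

**Proposition 1.** *Let $f$ satisfy Eq. (3) with $L_1>0$, and run Eq. (1) with $\alpha_t\equiv\frac2{L_1}\log\big(1+\frac{L_1\varepsilon}{2\Lambda(\varepsilon)}\big)$. Then one of the first $\lceil\Delta(2L_0/\varepsilon^2+\frac52L_1/\varepsilon)\rceil$ iterates is $\varepsilon$-stationary.*

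In the Euclidean norm, upper smoothness alone gives a still smaller coefficient. Define $q(a):=1-\int_0^1(1-s)e^{-as}\,ds$.

**Proposition 2.** *Let $f\in C^2$ be upper $(L_0,L_1)$-smooth w.r.t. $\|\cdot\|_2$, and let $G=\|\nabla f(x)\|_2$. Then*

$$f(x)-f\Big(x-\frac{\nabla f(x)}{\Lambda(G)}\Big)\ge\frac{G^2}{\Lambda(G)}\,q\Big(\frac{L_1G}{\Lambda(G)}\Big)\ge\frac{G^2}{2L_0+\frac e{e-1}L_1G}.$$

The proof of Proposition 2 follows an idea of Oikonomidis et al. (2025). They obtain descent inequalities for nonlinearly preconditioned methods from a one-sided Hessian condition by inverting the update map. Our contribution here is the choice of preconditioner and the resulting constant. That approach needs a differentiable update map, which signGD does not have.

## 4 Steepest Descent vs All Other Methods

We now ask whether any method can improve on these guarantees. A *method* chooses each query point as a measurable function of a random seed and all earlier answers. It knows the norm and all constants, and its queries may lie anywhere in $\mathbb R^d$. Its output counts as a query. Our hard instances are infinitely differentiable, and each answer may contain the function value and the derivatives of all orders. We take $x_0=0$.

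### 4.1 The Lower Bound

The relevant quantity is

$$D(\varepsilon):=\int_0^\varepsilon\frac{g}{\Lambda(g)}\,dg .$$

It is the smallest amount by which a univariate upper smooth function decreases while its slope flattens from $-\varepsilon$ to $0$. We show that no method can guarantee more progress than this per query.

**Theorem 2.** *Let $\eta\in(0,1)$ and let $T\ge1$ be an integer with $T\,D(\varepsilon)<\Delta$. There is $d_0=d_0(L_0,L_1,\varepsilon,\Delta,T,\eta)$ such that the following holds for all $d\ge d_0$, in each of the settings below. For every method there is an $f\in C^\infty(\mathbb R^d)$ with $f(0)-\inf f\le\Delta$ for which, with probability at least $1-\eta$, none of the first $T$ queries is $\varepsilon$-stationary.*

- *(a) The norm is $\|\cdot\|_\infty$, and $\nabla^2f(x)\preceq\frac1d\Lambda(\|\nabla f(x)\|_1)\,I$ for all $x$.*
- *(b) The norm is arbitrary, and $f$ is upper $(L_0,L_1)$-smooth.*
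- *(c) The norm is $\|\cdot\|_1$, and $f$ satisfies the two-sided bound in Eq. (3).*

We follow the scheme of Carmon et al. (2020): a chain that reveals one direction per query, a random embedding, and a device that neutralizes distant queries. The new part is a chain that loses no constant factor.

For (a), the chain is essentially a sum of $T$ univariate worst cases, each of depth about $D(\varepsilon)$. Each summand hides behind a tiny plateau, which moves aside once the preceding coordinate has changed. The edges of the plateaus are concave and so cost nothing under Eq. (4). Part (b) follows from Dvoretzky's theorem, which Guzmán & Nemirovski (2015) also use to transfer lower bounds. Part (c) hides the chain along a path in a tree.

*Side note.* Our $d_0$ is very large, already doubly exponential in $T$ in setting (a). For deterministic methods, $d=O(T^2)$ suffices in that setting if $L_0,L_1,\varepsilon$ are fixed and $TD(\varepsilon)/\Delta$ stays bounded away from one.

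### 4.2 Consequences of the Lower Bound

Let $N$ be the least number such that some method, on every upper $(L_0,L_1)$-smooth $f$ with gap at most $\Delta$, queries an $\varepsilon$-stationary point within $N$ queries with probability at least $1/2$.

**Corollary 1.** *For all sufficiently large $d$ and every norm on $\mathbb R^d$,*

$$\left\lceil\Delta\Big(\frac{2L_0}{\varepsilon^2}+\frac{L_1}{\varepsilon}\Big)\right\rceil\le\left\lceil\frac{\Delta}{D(\varepsilon)}\right\rceil\le N\le\left\lceil\Delta\Big(\frac{2L_0}{\varepsilon^2}+\frac{4L_1}{\varepsilon}\Big)\right\rceil .$$

*In particular, $N=\lceil2L_0\Delta/\varepsilon^2\rceil$ if $L_1=0$. For the Euclidean norm and $C^2$ objectives, the second term is also determined:*

$$N=\frac{2L_0\Delta}{\varepsilon^2}+\frac{4L_1\Delta}{3\varepsilon}+O\Big(1+\frac{L_1^2\Delta}{L_0}\Big).$$

This yields a converse to the unification of Balles et al. (2020). They showed that existing *proofs* for sign-based methods gain nothing from the individual constants $l_i$. For $L_1=0$, the functions in Theorem 2(a) satisfy Eq. (2) with $l_i=L_0/d$. Hence, in the worst case over problems with a given $\sum_il_i$, no *method* saves even one query over signGD, even if it knows every $l_i$.

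By Theorem 2(c) and Proposition 1, $2$ is also the best norm-independent leading constant under Eq. (3). Individual norms can do better under that assumption. For the Euclidean norm and $L_1=0$, gradient descent with a longer step achieves $3\sqrt3/4$ (Abbaszadehpeivasti et al., 2022). Part (b) therefore cannot be extended to the two-sided class.

### 4.3 Gradient Noise

The construction remains sharp in the noise model of Bernstein et al. (2018). Here a query returns an unbiased gradient estimate, drawn with fresh randomness, whose $i$-th coordinate has variance at most $\sigma_i^2$. Assume Eq. (2), and put $L=\sum_il_i$ and $\sigma=\sum_i\sigma_i>0$. Let $M$ be the number of queries made before the first one with $\|\nabla f\|_1\le\varepsilon$.

**Proposition 3.**

- *(i) SGD with suitable constant per-coordinate step sizes has $\mathbb E[M]\le2L\Delta(\sigma+\sqrt2\varepsilon)^2/\varepsilon^4$. If $l_i\equiv L/d$ and $\sigma_i\equiv\sigma/d$, it achieves $\mathbb E[M]\le\frac{2L\Delta}{\varepsilon^2}\big(1+\frac{\sigma^2}{\varepsilon^2}\big)$.*
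- *(ii) Let $\eta>0$, let $T<2L\Delta/\varepsilon^2$ be a positive integer, and let $d$ be sufficiently large. For every method there is an instance with $l_i\equiv L/d$ and $\sigma_i\equiv\sigma/d$ on which $\mathbb E[M]\ge T\big(1+\frac{\sigma^2}{\varepsilon^2}\big)-\eta$.*

The minimax value of $\mathbb E[M]$ is thus $(2+o(1))L\Delta\sigma^2/\varepsilon^4$ as $\varepsilon\to0$. Part (i) is the standard calculation of Ghadimi & Lan (2013). Part (ii) combines our chain with the Bernoulli oracle of Arjevani et al. (2023).

## 5 Conclusion

We strengthened the convergence theorem for normalized steepest descent in two ways. First, it needs only an upper bound on the curvature, in any norm. Second, its leading constant can be taken to be $2$, and in high dimension no method does better. With constant upper curvature, sign gradient descent is exactly minimax optimal in the maximum norm.

Two questions remain open. For non-Euclidean norms, our bounds on the coefficient of $L_1$ do not coincide. We also do not know the exact leading constant for the maximum norm under the two-sided assumption, because our hard instance for that norm has large negative curvature.

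# Supplementary Material

- Appendix A constructs the hard instance and verifies its properties.
- Appendix B proves the statements of the main text in the order in which they appear.

## A Details on the Hard Instance

Fix $T$ with $TD(\varepsilon)<\Delta$. Choose $\varepsilon'>\varepsilon$ and $\kappa\in(0,1)$ with $TD(\varepsilon')/\kappa<\Delta$. We may take $\varepsilon'$ as close to $\varepsilon$ as we like. Fix a smooth even function $\chi\colon\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, with $\chi(t)=0$ for $|t|\le1$ and $\chi(t)=1$ for $|t|\ge2$.

### A.1 The Slope Profile

**Lemma 2.** *There are $0<\tau<b$ and a smooth nonincreasing $p\colon\mathbb R\to[0,\varepsilon']$ with $p=\varepsilon'$ on $(-\infty,\tau]$, $p=0$ on $[b,\infty)$,*

$$-p'\le\kappa\Lambda(p),\qquad\text{and}\qquad\int_0^\infty p\le\Delta/T .$$

*Proof.* Let $p_0$ equal $\varepsilon'$ on $(-\infty,0]$, then solve $p_0'=-\kappa\Lambda(p_0)$ until it reaches zero, and stay zero afterwards. It reaches zero in finite time because $L_0>0$, and $\int_0^\infty p_0=D(\varepsilon')/\kappa<\Delta/T$. Convolve $p_0$ with a smooth probability density supported in $[\tau,2\tau]$. The differential inequality is preserved since $\Lambda$ is affine. The integral grows by at most $2\tau\varepsilon'$, so a small $\tau$ works. ∎

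### A.2 The Chain and Its Embedding

Let $0<\delta\le\min(1,\tau/8)$, $\delta_1=\delta$ and $\delta_{k+1}=\delta_k^3$. For $u\in\mathbb R^T$, define

$$F(u)=\sum_{k=1}^T\varphi_k(w_k),\qquad\varphi_k(w)=-\int_0^{|w|}\chi\Big(\frac s{2\delta_k}\Big)p(s)\,ds,$$

where $w_1=u_1+6\delta_1$ and $w_k=u_k+6\delta_k\,\chi(u_{k-1}/\delta_{k-1})$ for $k\ge2$. Each $\varphi_k$ is smooth and takes values in $[-\Delta/T,0]$. It satisfies

$$\varphi_k(w)=0\ \text{ if }|w|\le2\delta_k,\qquad\varphi_k'(w)=-\varepsilon'\ \text{ if }4\delta_k\le w\le8\delta_k,\qquad\varphi_k'(w)=0\ \text{ if }|w|\ge b. \tag{6}$$

Moreover, $\varphi_k''\le\kappa\Lambda(|\varphi_k'|)$. Indeed, $\varphi_k$ is concave on $[-\tau,\tau]$, and Lemma 2 applies outside this interval.

Let $R=\delta^{-3}$, $\omega(t)=\int_0^t(1-\chi(s/R))\,ds$ and $P(t)=\int_0^t\omega\ge0$. Then $\omega(t)=t$ for $|t|\le R$, and $R\le|\omega(t)|\le2R$ otherwise. Also $0\le\omega'\le1$ and $\omega''=O(\delta^3)$. Given $r_1,\dots,r_T\in[-1,1]^d$, set

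$$u_k(x)=\frac1d\sum_ir_{ki}\,\omega(x_i),\qquad f(x)=F(u(x))+\frac\delta d\sum_iP(x_i).$$

Let $f^{[j]}$ be the same function with only the first $j$ summands of $F$. It depends on $r_1,\dots,r_j$ only. We will require

$$\big|\langle r_j,r_k\rangle/d-\mathbf 1\{j=k\}\big|\le\delta\quad\text{for all }j,k. \tag{7}$$

**Lemma 3.** *There is $c>0$, depending only on $p,\chi,\kappa,\varepsilon,L_0,L_1$, such that $\delta\le c/T$ and Eq. (7) imply the following.*

- *(i) $f(0)-\inf f\le\Delta$.*
- *(ii) $\nabla^2f(x)\preceq\frac1d\Lambda(\|\nabla f(x)\|_1)I$ for all $x$.*
- *(iii) If $1\le j\le T$ and $|u_k(x)|<\delta_k$ for all $k\ge j$, then $\|\nabla f(x)\|_1>\varepsilon$, and $f=f^{[j]}$ in a neighborhood of $x$.*

*Proof.* Statement (i) holds because $f(0)\le0$ and $f\ge-\Delta$. Below, the constants in $O(\cdot)$ depend only on the quantities listed in the lemma. Put $m=\max_k|\varphi_k'(w_k)|\le\varepsilon'$.

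*The chain.* The first and second derivatives of the shift $6\delta_k\chi(u_{k-1}/\delta_{k-1})$ are $O(\delta)$, since $\delta_k=\delta_{k-1}^3$. The Jacobian $J$ of $u\mapsto w$ is therefore the identity plus a subdiagonal of size $O(\delta)$. The Hessian $\nabla^2F$ is $J^\top\operatorname{diag}(\varphi_k'')J$ plus a diagonal matrix of size $O(\delta)$. Hence

$$\partial_kF=\varphi_k'(w_k)+O(\delta),\qquad\nabla^2F\preceq(\kappa\Lambda(m)+O(\delta))I. \tag{8}$$

*The gradient.* With $a_i=\sum_kr_{ki}\,\partial_kF=O(T)$, we have $d\,\partial_if=\omega'(x_i)a_i+\delta\omega(x_i)$. We claim that, for all $x$,

$$\|\nabla f(x)\|_1\ge m-O(T\delta). \tag{9}$$

Let $S=\{i:|x_i|>R\}$. If $|S|\ge\delta d$, the coordinates in $S$ alone contribute at least $\delta(\delta R-O(T))=\delta^{-1}-O(T\delta)\ge\varepsilon'$.

Otherwise, assume $m>0$ and let $k$ attain the maximum defining $m$. By Eq. (6), $|u_k|\le b+6\delta$. Since $\omega'(x_i)=1$ outside $S$, Eqs. (7) and (8) give

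$$\langle\nabla f,r_k\rangle=\frac1d\sum_ia_ir_{ki}+O(T\delta)+\delta u_k=\varphi_k'(w_k)+O(T\delta).$$

As $\|r_k\|_\infty\le1$, this proves Eq. (9).

*The Hessian.* For $v\in\mathbb R^d$, let $\tilde v_k=\frac1d\sum_ir_{ki}\omega'(x_i)v_i$. By Eq. (7), the matrix $(\langle r_j,r_k\rangle/d)_{jk}$ has spectral norm at most $1+T\delta$. Thus $\|\tilde v\|_2^2\le(1+T\delta)\|v\|_2^2/d$, and

$$\langle v,\nabla^2f\,v\rangle=\langle\tilde v,\nabla^2F\,\tilde v\rangle+\frac1d\sum_i\big(a_i\omega''(x_i)+\delta\omega'(x_i)\big)v_i^2\le\big(\kappa\Lambda(m)+O(T\delta)\big)\frac{\|v\|_2^2}d .$$

By Eq. (9), the last bracket is at most $\kappa\Lambda(\|\nabla f\|_1)+O(T\delta)$. For small $c$ the error is below $(1-\kappa)L_0$, which proves (ii).

*Statement (iii).* Let $k$ be the smallest index with $|u_k|\le2\delta_k$. It exists because $T$ is such an index. Either $k=1$ or $|u_{k-1}|>2\delta_{k-1}$, so $w_k=u_k+6\delta_k\in[4\delta_k,8\delta_k]$. Hence $m=\varepsilon'$, and Eq. (9) gives $\|\nabla f\|_1>\varepsilon$ for small $c$.

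Finally, the hypothesis of (iii) holds on an open set. On that set, every $k>j$ has $w_k=u_k$ and $\varphi_k(w_k)=0$. ∎

## B Proofs

We use three classical results.

- *Schauder's theorem.* A continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.
- *Hadamard's theorem.* A proper $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose Jacobian is everywhere invertible is a diffeomorphism.
- *Dvoretzky's theorem (1961).* For all $n$ and $\theta>0$ there is $d_0$ such that every normed space $X$ of dimension at least $d_0$ admits a linear map $B\colon\mathbb R^n\to X$ with $\|g\|_2\le\|Bg\|_X\le(1+\theta)\|g\|_2$ for all $g$.

### B.1 Proofs for Section 3

**Proof of Lemma 1.** Fix $\eta>0$, and choose $\mu>0$ such that $\mu\|s\|_2^2\le\eta$ whenever $\|s\|\le1$. Let $s(g)$ maximize $\langle g,s\rangle-\mu\|s\|_2^2$ over $\|s\|\le1$. This is the Euclidean projection of $g/(2\mu)$ onto the unit ball, so it is continuous in $g$. It satisfies $\langle g,s(g)\rangle\ge\|g\|_*-\eta$.

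Let $\mathcal K$ be the set of curves $\gamma\colon[0,1]\to\mathbb R^d$ from $x$ to $y$ that are $\rho$-Lipschitz w.r.t. $\|\cdot\|$. It is convex and contains the straight segment. By Arzelà–Ascoli, it is compact in the uniform norm. For $\gamma\in\mathcal K$, let $\zeta$ be the unique $C^2$ curve with

$$\zeta(0)=x,\qquad\zeta(1)=y,\qquad\zeta''(t)=-L_1\rho^2\,s\big(\nabla f(\gamma(t))\big).$$

The map $\gamma\mapsto\zeta$ is continuous. Since $y-x=\int_0^1\zeta'$,

$$\|\zeta'(t)-(y-x)\|\le L_1\rho^2\int_0^1|t-t'|\,dt'\le\frac{L_1\rho^2}2. \tag{10}$$

Hence $\|\zeta'\|\le\rho$ and $\zeta\in\mathcal K$. Schauder's theorem gives a fixed point $\gamma$. By Eqs. (4) and (5),

$$(f\circ\gamma)''\le\big(L_0+L_1\|\nabla f(\gamma)\|_*\big)\rho^2-L_1\rho^2\big(\|\nabla f(\gamma)\|_*-\eta\big)=(L_0+L_1\eta)\rho^2 .$$

Taylor's theorem and Eq. (10) at $t=0$ now give

$$\begin{aligned}f(y)&\le f(x)+\langle\nabla f(x),\gamma'(0)\rangle+\tfrac12(L_0+L_1\eta)\rho^2\\&\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\big(L_1\|\nabla f(x)\|_*+L_0+L_1\eta\big)\rho^2 .\end{aligned}$$

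Let $\eta\to0$. ∎

**Proof of Theorem 1.** We may assume $G_t>0$. Since $L_1\rho_t\le1/2$, we have $\alpha_t>0$. Lemma 1 yields

$$f_{t+1}-f_t\le-\alpha_tG_t+\tfrac12\Lambda(G_t)\rho_t^2=-\rho_tG_t+\tfrac12(L_0+2L_1G_t)\rho_t^2=-\frac{G_t^2}{2L_0+4L_1G_t}.$$

This guaranteed decrease is strictly increasing in $G_t$. If $G_0,\dots,G_{n-1}>\varepsilon$, summing gives $\Delta>n\varepsilon^2/(2L_0+4L_1\varepsilon)$. This is impossible when $n$ is the number in the theorem. ∎

**Proof of Proposition 1.** Write $\alpha$ for the step size and $a=L_1\varepsilon/(2\Lambda(\varepsilon))\in(0,\frac12)$, so that $e^{L_1\alpha/2}=1+a$. Suppose $G_t>\varepsilon$. Then $\Lambda(G_t)\le G_t\Lambda(\varepsilon)/\varepsilon=L_1G_t/(2a)$.

By Eq. (3), the function $h(r)=\Lambda(\|\nabla f(x_t-rs_t)\|_*)$ is locally Lipschitz with $|h'|\le L_1h$ almost everywhere. Hence $h(r)\le h(r')e^{L_1|r-r'|}$ for all $r,r'$. By Taylor's theorem,

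$$f_t-f_{t+1}\ge\alpha G_t-\int_0^\alpha(\alpha-r)h(r)\,dr. \tag{11}$$

First use $r'=0$ throughout. With $\log(1+a)\ge a-a^2/2$, Eq. (11) gives

$$f_t-f_{t+1}\ge\frac{G_t}{L_1}\Big(2\log(1+a)-\frac{2a+a^2-2\log(1+a)}{2a}\Big)\ge\frac{\varepsilon\,a(1-a)}{L_1}>0 .$$

Since $f$ is bounded below, there is a first index $n$ with $G_n\le\varepsilon$.

Next use $r'=0$ on $[0,\alpha/2]$ and $r'=\alpha$ on $[\alpha/2,\alpha]$. With $C=\int_0^{\alpha/2}re^{L_1r}dr$, the integral in Eq. (11) is at most $(\alpha a/L_1-C)\Lambda(G_t)+C\Lambda(G_{t+1})$. Thus, for $t<n$,

$$f_t-f_{t+1}\ge\tfrac12\alpha G_t+CL_1(G_t-G_{t+1}).$$

If $n\ge1$, then $G_0>G_n$, and summing gives $\Delta>n\alpha\varepsilon/2$. Using $\log(1+a)\ge2a/(2+a)$, we conclude

$$n<\frac{L_1\Delta}{\varepsilon\log(1+a)}\le\frac{L_1\Delta}\varepsilon\Big(\frac1a+\frac12\Big)=\Delta\Big(\frac{2L_0}{\varepsilon^2}+\frac{5L_1}{2\varepsilon}\Big).\qquad∎$$

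**Proof of Proposition 2.** The case $L_1=0$ is Theorem 1, so assume $L_1,G>0$. Define $G_-\in(0,G)$ by $\int_{G_-}^G1/\Lambda=G/\Lambda(G)$. We have

$$\int_0^g\frac{\mathbf 1_{[G_-,G]}}{\Lambda}\le\frac g{\Lambda(g)}\quad\text{for all }g\ge0.$$

Indeed, equality holds at $g=G$, and the derivative $L_0/\Lambda^2$ of the right side lies in $(0,1/\Lambda]$.

Let $\theta\colon[0,\infty)\to[0,1)$ be continuous and vanish outside $[G_-,G]$. Set

$$r(g)=\int_0^g\frac\theta\Lambda,\qquad E(g)=\int_0^gs\,r'(s)\,ds,\qquad V(\xi)=r(\|\xi\|_2)\frac\xi{\|\xi\|_2}.$$

The map $V$ is bounded, $C^1$, and zero near the origin. Its Jacobian $V'(\xi)$ is symmetric, with radial eigenvalue $r'(\|\xi\|_2)$ and tangential eigenvalue $r(\|\xi\|_2)/\|\xi\|_2$. Hence $0\preceq V'(\xi)\prec I/\Lambda(\|\xi\|_2)$.

For $t\in[0,1]$, consider $\Phi_t(z)=z-tV(\nabla f(z))$. The eigenvalues of $V'\nabla^2f$ are those of $(V')^{1/2}\nabla^2f\,(V')^{1/2}$, and this matrix is $\prec I$ by Eq. (4). So $\Phi_t$ has an invertible Jacobian. It is proper because $V$ is bounded, and is therefore a diffeomorphism.

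Let $y=\Phi_1(x)$, $z(t)=\Phi_t^{-1}(y)$ and $\xi(t)=\nabla f(z(t))$. Then $z(0)=y$ and $z(1)=x$. By the implicit function theorem, $z$ is $C^1$ with $z'=V(\xi)+tV'(\xi)\xi'$. The gradient of $\xi\mapsto E(\|\xi\|_2)$ is $V'(\xi)\xi$, so

$$\frac d{dt}\big[f(z)-tE(\|\xi\|_2)\big]=\langle\xi,V(\xi)\rangle-E(\|\xi\|_2)=\int_0^{\|\xi\|_2}r\ge0 .$$

Thus $f(y)\le f(x)-E(G)$. Now let $\theta\uparrow1$ on $(G_-,G)$. Then $y\to x-\nabla f(x)/\Lambda(G)$ and $E(G)\to\int_{G_-}^Gg/\Lambda(g)\,dg$.

With $a=L_1G/\Lambda(G)\in(0,1)$, we have $\Lambda(G_-)=e^{-a}\Lambda(G)$ and $L_0=(1-a)\Lambda(G)$. The integral therefore equals

$$\frac{G-G_-}{L_1}-\frac{L_0G}{L_1\Lambda(G)}=\frac{\Lambda(G)}{L_1^2}\big(1-e^{-a}-a+a^2\big)=\frac{G^2}{\Lambda(G)}q(a).$$

Finally, $q$ is positive and concave, so $1/q$ is convex. Since $q(0)=\frac12$ and $q(1)=1-\frac1e$, we get $1/q(a)\le2(1-a)+\frac e{e-1}a$. Multiplying by $\Lambda(G)$ gives the second inequality. ∎

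### B.2 Proofs for Section 4

We denote the queries by $y_1,y_2,\dots$

**Proof of Theorem 2(a).** Fix $\delta$ as in Lemma 3, and draw $r_1,\dots,r_T$ independently and uniformly from $\{-1,1\}^d$. Consider an auxiliary run of the method in which the $t$-th query is answered with $f^{[t]}$ in place of $f$. In this run, $y_t$ depends only on the seed and on $r_1,\dots,r_{t-1}$. Hence $\mathbb E[u_k(y_t)^2]\le4R^2/d$ for $k\ge t$. Likewise, $\mathbb E[(\langle r_j,r_k\rangle/d)^2]=1/d$ for $j\ne k$.

By Chebyshev's inequality, with probability at least

$$1-T^2\big(4R^2\delta_T^{-2}+\delta^{-2}\big)/d,$$

Eq. (7) holds and $|u_k(y_t)|<\delta_k$ for all $t\le k\le T$. This probability is at least $1-\eta$ for large $d$.

On this event, Lemma 3(iii) and induction on $t$ show that the auxiliary run coincides with the true run on $f$ and that none of its $T$ queries is $\varepsilon$-stationary. By averaging, some fixed $(r_k)$ gives the event probability at least $1-\eta$ over the seed. This choice satisfies Eq. (7), so Lemma 3(i, ii) applies to it. ∎

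*Deterministic methods.* After seeing $y_t$, choose $r_t$ as a vertex of the polytope of all $r\in[-1,1]^d$ orthogonal to $\omega(y_1),\dots,\omega(y_t)$ and to $r_1,\dots,r_{t-1}$. Here $\omega$ acts elementwise. A vertex has fewer than $2T$ entries different from $\pm1$. Thus Eq. (7) holds once $d\ge2T/\delta$, and $u_k(y_t)=0$ for all $k\ge t$. If $TD(\varepsilon)/\Delta$ is bounded away from one, then $p$ and $\kappa$ can be chosen independently of $T$. So $\delta$ can be of order $1/T$, and $d=O(T^2)$ suffices.

**Transfer between norms.** Let $|\cdot|$ be a norm on $\mathbb R^n$ and $\|\cdot\|$ a norm on $\mathbb R^d$. Suppose a linear map $B\colon\mathbb R^n\to\mathbb R^d$ satisfies

$$|g|_*\le\|Bg\|_*\le(1+\theta)|g|_*\quad\text{for all }g. \tag{12}$$

By duality, $|B^\top v|\le(1+\theta)\|v\|$. For $\tilde f(x)=f(B^\top x)$, we have $\|\nabla\tilde f(x)\|_*\ge|\nabla f(B^\top x)|_*$ and $\nabla^2\tilde f=B\nabla^2f\,B^\top$. Hence Eq. (3), or Eq. (4), passes from $f$ to $\tilde f$ with both constants multiplied by $(1+\theta)^2$. The gap does not increase, and a query to $\tilde f$ at $x$ can be simulated by a query to $f$ at $B^\top x$.

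A lower bound for $|\cdot|$ with constants $(L_0,L_1)/(1+\theta)^2$ therefore implies one for $\|\cdot\|$ with constants $(L_0,L_1)$. Dividing the constants by $(1+\theta)^2$ multiplies $D(\varepsilon)$ by $(1+\theta)^2$, which preserves $TD(\varepsilon)<\Delta$ for small $\theta$.

**Proof of Theorem 2(b).** Apply (a) with the reduced constants in a sufficiently large dimension $n$. The Euclidean norm $|v|=\|v\|_2/\sqrt n$ has dual $|g|_*=\sqrt n\|g\|_2\ge\|g\|_1$. The functions in (a) are thus upper smooth w.r.t. $|\cdot|$, and points with $\|\nabla f\|_1>\varepsilon$ have $|\nabla f|_*>\varepsilon$. Dvoretzky's theorem, applied to $(\mathbb R^d,\|\cdot\|_*)$, provides Eq. (12) for all $d$ above a threshold that does not depend on the norm. ∎

**Proof of Theorem 2(c).** Every finite-dimensional norm $|\cdot|$ admits Eq. (12) with $\|\cdot\|_*=\|\cdot\|_\infty$ for all large $d$. To see this, take a sufficiently fine net $(v_i)$ of its unit ball, set $(Bg)_i=(1+\theta)\langle g,v_i\rangle$, and pad with zeros. It therefore suffices to prove the two-sided lower bound for one norm of our choice.

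*The norm.* Index the coordinates by the non-root nodes of a complete $n$-ary tree of depth $T$. For a path $\nu=(\nu_1,\dots,\nu_T)$ from a child of the root to a leaf, let $u_k^\nu(z)=z_{\nu_k}-z_{\nu_{k+1}}$, where $z_{\nu_{T+1}}:=0$. Define

$$|z|=\max\Big(\frac{\|z\|_2}{\sqrt T},\ \max_\nu\sum_k|u_k^\nu(z)|\Big),\qquad\text{so that}\qquad\frac{\|z\|_2}{\sqrt T}\le|z|\le2\sqrt T\|z\|_2 .$$

Fix $\nu$ and drop the superscript. Let $e_k$ be the indicator of $\{\nu_1,\dots,\nu_k\}$. Along any path its entries are ones followed by zeros, so $|e_k|\le1$. Also $u_j(e_k)=\mathbf 1\{j=k\}$.

*The function.* With $p$ from Lemma 2, define $\psi$ by $\psi(0)=0$ and $\psi'(w)=p(2b-w)-p(w)$. At most one of the two terms is nonzero at any point. Hence

$$|\psi'|\le\varepsilon',\qquad|\psi''|\le\kappa\Lambda(|\psi'|),\qquad\psi\ge-\Delta/T,\qquad w\psi'(w)\ge\varepsilon'(|w|-4b),$$

and $\psi(w)=-\varepsilon'w$ for $w\le\tau$. For small $\delta>0$ and $R=\delta^{-2}$, let

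$$\Psi(z)=\sum_k\psi(u_k(z)),\qquad f(z)=\big(1-\chi(\|z\|_2/R)\big)\Psi(z)+\frac\delta2\|z\|_2^2 .$$

Then $f(0)=0$ and $f\ge-\Delta$. In the rest of this proof, constants may depend on $T$ but not on $n$, $\nu$ or $\delta$. Put $m=\max_k|\psi'(u_k(z))|$.

*The Hessian.* We have $\|\nabla\Psi\|_2=O(1)$ and $\Psi(z)=O(\|z\|_2)$. The cutoff vanishes for $\|z\|_2\ge2R$, and its first two derivatives are $O(R^{-1})$ and $O(R^{-2})$ in the Euclidean norm. Therefore

$$|\langle v',\nabla^2f(z)v\rangle|\le\big(\kappa\Lambda(m)+O(\delta)\big)\,|v|\,|v'|. \tag{13}$$

*The gradient.* We claim that $|\nabla f(z)|_*\ge m-O(\sqrt\delta)$. If $\|z\|_2\ge R$, then $2\sqrt T|\nabla f|_*\ge\|\nabla f\|_2\ge\delta R-O(1)$, which suffices for small $\delta$. Otherwise $\nabla f=\nabla\Psi+\delta z$, and we distinguish two cases according to $S=\sum_k|u_k(z)|$.

- If $S\le\delta^{-1/2}$, then $|z_{\nu_j}|\le\delta^{-1/2}$ for all $j$. Hence $\langle\nabla f,e_k\rangle=\psi'(u_k)+O(\sqrt\delta)$ for all $k$.
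- If $S>\delta^{-1/2}$, let $v=S^{-1}\sum_ku_k(z)e_k$, so that $|v|\le1$. The vector $Sv$ is the restriction of $z$ to the path, which gives $\langle z,v\rangle\ge0$. Hence $\langle\nabla f,v\rangle\ge S^{-1}\sum_ku_k\psi'(u_k)\ge\varepsilon'-O(\sqrt\delta)$.

This proves the claim. Combining it with Eq. (13) and $\kappa<1$, we can fix $\delta$ so small that $f$ satisfies Eq. (3) and that $|\nabla f(z)|_*>\varepsilon$ whenever $m=\varepsilon'$ or $\|z\|_2\ge R$.

*Hiding the path.* Define $f^{[t]}$ like $f$, but with $\Psi$ replaced by $\sum_{k<t}\psi(u_k)-\varepsilon'z_{\nu_t}$. It depends only on $\nu_1,\dots,\nu_t$. Suppose

$$\|z\|_2>2R\qquad\text{or}\qquad|z_{\nu_k}|<\tau/2\ \text{ for all }k\ge t. \tag{14}$$

In the first case the cutoff vanishes near $z$. In the second, $m=\varepsilon'$, and $\sum_{k\ge t}\psi(u_k)$ telescopes to $-\varepsilon'z_{\nu_t}$ near $z$. In both cases, $f=f^{[t]}$ near $z$ and $|\nabla f(z)|_*>\varepsilon$.

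Draw $\nu$ uniformly and answer the $t$-th query with $f^{[t]}$. If $\|y_t\|_2\le2R$, then at most $16R^2/\tau^2$ entries of $y_t$ have modulus at least $\tau/2$. Given the seed and $\nu_1,\dots,\nu_{t-1}$, each $\nu_k$ with $k\ge t$ is uniform on at least $n$ nodes. So Eq. (14) holds for all $T$ queries with probability at least $1-16T^2R^2/(\tau^2n)$. Take $n$ large and conclude as in (a). ∎

**Proof of Corollary 1.** The upper bound is Theorem 1. The bound $N\ge\lceil\Delta/D(\varepsilon)\rceil$ is Theorem 2(b) with $\eta=1/4$ and $T=\lceil\Delta/D(\varepsilon)\rceil-1$; it is trivial if $T=0$.

For $L_1=0$, we have $D(\varepsilon)=\varepsilon^2/(2L_0)$. Otherwise, with $z=L_1\varepsilon/L_0$,

$$\frac1{D(\varepsilon)}=\frac{L_0}{\varepsilon^2}\cdot\frac{z^2}{z-\log(1+z)}.$$

The last factor is at least $2+z$, because $\log(1+z)\ge2z/(2+z)$. It also equals $2+\frac43z+O(z^2)$, uniformly in $z>0$. This gives the remaining lower bounds.

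In the Euclidean case, the decrease guaranteed by Proposition 2 is strictly increasing in $G$. Hence $N\le\lceil\Delta\Lambda(\varepsilon)/(\varepsilon^2q(a))\rceil$ with $a=L_1\varepsilon/\Lambda(\varepsilon)$. Since $1/q(a)=2-\frac23a+O(a^2)$ on $[0,1]$, we get $\Lambda(\varepsilon)/q(a)=2L_0+\frac43L_1\varepsilon+O(L_1^2\varepsilon^2/L_0)$. ∎

**Proof of Proposition 3(i).** Suppose every step from a non-stationary point decreases $f$ by at least $\beta>0$ in conditional expectation. Summing up to time $\min(M,n)$ and letting $n\to\infty$ gives $\mathbb E[M]\le\Delta/\beta$. For step sizes $h_i$, Eq. (2) shows that the expected decrease is at least

$$\sum_ia_i(\partial_if)^2-\frac12\sum_il_ih_i^2\sigma_i^2,\qquad a_i=h_i-\frac{l_ih_i^2}2 .$$

If all $a_i>0$, then by Cauchy–Schwarz the first sum is at least $\varepsilon^2/\sum_ia_i^{-1}$.

Take $h_i=1/(l_i+c\sigma_i)$ with $c=Lk/\varepsilon$ and $k=\sigma/\varepsilon+\sqrt2$. Then $a_i^{-1}\le2l_i+c\sigma_i$, $h_i\sigma_i\le1/c$, and $2L+c\sigma\le Lk^2$. So we may take

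$$\beta=\frac{\varepsilon^2}{Lk^2}-\frac L{2c^2}=\frac{\varepsilon^2}{2Lk^2}.$$

For equal constants, take $h_i=\pi_0d/L$ with $\pi_0=\varepsilon^2/(\varepsilon^2+\sigma^2)$. This gives $\beta=\pi_0\varepsilon^2/L-\pi_0^2(\varepsilon^2+\sigma^2)/(2L)=\pi_0\varepsilon^2/(2L)$. ∎

**Proof of Proposition 3(ii).** Choose $\pi\in(\pi_0,1)$ with $T/\pi>T/\pi_0-\eta$. Use the function of Appendix A with $(L_0,L_1)=(L,0)$, and with $\varepsilon'$ so close to $\varepsilon$ that $\varepsilon'^2(1/\pi-1)<\sigma^2$. By Lemma 3(ii), it satisfies Eq. (2) with $l_i=L/d$ whenever Eq. (7) holds.

*The oracle.* Let $j(x)=1+\max\{k:|u_k(x)|\ge\delta_k\}$, where $\max\emptyset=0$. If $j(x)=T+1$, the oracle returns $\nabla f(x)$. Otherwise, with $j=j(x)$, it returns

$$\nabla f^{[j-1]}(x)+\frac Z\pi\,\nabla\big(f^{[j]}-f^{[j-1]}\big)(x),\qquad Z\sim\text{Bernoulli}(\pi).$$

This is unbiased by Lemma 3(iii). Each partial derivative of $f^{[j]}-f^{[j-1]}=\varphi_j(w_j)$ has modulus at most $(1+O(\delta))\varepsilon'/d$. Each coordinate therefore has variance at most $\sigma^2/d^2$ for small $\delta$.

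*The run.* Let $Z_t$ be the variable drawn for the $t$-th query, and let $K_t=Z_1+\dots+Z_t$. Let $t^*$ be the first $t$ with $K_t=T$, so that $\mathbb E[t^*]=T/\pi$. Fix $n$ with $\mathbb E[\min(t^*,n)]>T/\pi_0-\eta$.

Draw $(r_k)$ as in Theorem 2(a). Consider an auxiliary run of length $\min(t^*,n)$ in which the maximum defining $j(y_t)$ is restricted to $k\le K_{t-1}$. Its $t$-th answer involves only $r_1,\dots,r_{K_t}$. Conditionally on all the $Z_t$, the query $y_t$ is thus independent of the $r_k$ with $k>K_{t-1}$.

By Chebyshev's inequality, with probability tending to one as $d\to\infty$, uniformly over methods, Eq. (7) holds and $|u_k(y_t)|<\delta_k$ for all these $t$ and $k$. On that event the auxiliary run is the true run. Since $K_{t-1}<T$ throughout, Lemma 3(iii) gives $M\ge\min(t^*,n)$.

For large $d$, it follows that $\mathbb E[M\,\mathbf 1\{\text{Eq. (7) holds}\}]>T/\pi_0-\eta$. Averaging yields a fixed choice of $(r_k)$ that satisfies Eq. (7) and has $\mathbb E[M]\ge T/\pi_0-\eta$. ∎
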